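# Sharp sample complexity of the entropic Gromov–Wasserstein distance in high-dimensional, Hilbert space and RKHS settings

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how many samples are needed to estimate the entropic Gromov–Wasserstein (GW) distance in high or infinite dimension. For measures on the unit ball of an infinite-dimensional Hilbert space and regularization $\epsilon\to0$, the answer is
$$\exp\big((c_*+o(1))/\sqrt\epsilon\big),\qquad c_*\approx2.573 .$$
Above this threshold the plug-in estimator has exponentially small error. Below it, every estimator has worst-case error at least of order $\sqrt\epsilon$. In dimension $d$ of order $\epsilon^{-1/2}$, the constant $c_*$ is replaced by an explicit function of $d\sqrt\epsilon$, which stops increasing at $d\approx2.98/\sqrt\epsilon$. We also show that the largest possible gap between the entropic and exact GW costs is $(4/\sqrt e+o(1))\sqrt\epsilon$. The upper bounds apply to all bounded costs induced by continuous positive definite kernels, including metrics of negative type. The main tool is an inequality that controls the density of an entropic coupling by a norm in the Gaussian reproducing kernel Hilbert space (RKHS).

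## 1 Introduction

This work concerns the estimation of the entropic GW distance from samples, and in particular how its difficulty depends jointly on the dimension and the regularization.

The GW distance [13] compares distributions on different spaces through their pairwise distances. It is usually computed with an entropic penalty of strength $\epsilon$ [15]. Typical inputs are embeddings with hundreds of coordinates [1]. General costs of negative type lead to infinite-dimensional feature spaces, even for low-dimensional data [7].

The statistical theory has mostly been developed in fixed dimension. In [21], the authors prove the rate $n^{-1/2}$ for entropic GW, with a dimension-dependent constant and a power of $1/\epsilon$ that grows linearly with the dimension. In [6], this power is shown to depend only on the smaller of the two dimensions. Entropic and Tsallis penalties are treated in [11]. For the exact distance, rates and minimax lower bounds are given in [21, 9, 10].

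For entropic optimal transport with a *fixed* bounded cost, the bound $e^{C/\epsilon}n^{-1/2}$ of [16] holds in every dimension, and improving its dependence on $\epsilon$ is left there as a question. The bounds of [17, 5] replace the exponential factor by a measure of intrinsic dimension, which is not uniformly bounded on a Hilbert ball.

These results leave open the sample complexity of entropic GW when the dimension is unrestricted. To our knowledge, neither a dimension-free upper bound of order $e^{o(1/\epsilon)}$ nor a matching lower bound was available. We find the exact exponent.

**Contributions of this work**

1. We prove that regularization changes the GW cost by at most $(4/\sqrt e+o(1))\sqrt\epsilon$, in *every* dimension, and that this constant is optimal.
2. We bound the error of the plug-in estimator by $C\epsilon^{-5/4}e^{c(d\sqrt\epsilon)/(2\sqrt\epsilon)}n^{-1/2}\log n$. Here $C$ is an absolute constant and $c(\cdot)\le c_*$ is explicit.
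3. We prove a lower bound for *all* estimators with the *same* function $c(\cdot)$. This gives a sharp phase transition at $\sqrt\epsilon\log n=c(d\sqrt\epsilon)$.

## 2 Background and previous work

Let $\mathcal H,\mathcal H'$ be real separable Hilbert spaces with closed unit balls $B,B'$, and put
$$d=\min(\dim\mathcal H,\dim\mathcal H')\in\mathbb N\cup\{\infty\}.$$
For $\mu\in\mathcal P(B)$ and $\nu\in\mathcal P(B')$, let $\Pi(\mu,\nu)$ be the set of couplings and let $I(\pi)=\mathrm{KL}(\pi\|\mu\otimes\nu)$. For $\epsilon\ge0$, define
$$\mathrm{GW}_\epsilon(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\{D(\pi)+\epsilon I(\pi)\},\qquad D(\pi)=\iint\big(\|x-x'\|^2-\|y-y'\|^2\big)^2d\pi\,d\pi .$$

**Variational formula.** Let $m_\mu,m_\nu$ be the means, and put
$$\ell(x)=\tfrac14\|x-m_\mu\|^2,\qquad \ell'(y)=\tfrac14\|y-m_\nu\|^2,\qquad C_\pi=\int(x-m_\mu)\otimes(y-m_\nu)\,d\pi .$$
Then $0\le\ell,\ell'\le1$, and $\|C_\pi\|_{\rm tr}\le1$ by Cauchy–Schwarz. Expanding the square gives
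$$D(\pi)=M(\mu,\nu)-64\int\ell(x)\ell'(y)\,d\pi-8\|C_\pi\|_{\rm HS}^2,\tag{1}$$
where
$$M(\mu,\nu)=\iint\|x-x'\|^4d\mu\,d\mu+\iint\|y-y'\|^4d\nu\,d\nu-64\,\mu(\ell)\nu(\ell').$$
Let $\mathcal A=\{A:\mathcal H'\to\mathcal H,\ \|A\|_{\rm tr}\le1\}$, and define
$$G_A(x,y)=\frac{16}\epsilon\langle x,Ay\rangle+\frac{64}\epsilon\ell(x)\ell'(y),\qquad \mathrm{OT}_A(\mu',\nu')=\epsilon\inf_{\pi\in\Pi(\mu',\nu')}\{I(\pi)-\pi(G_A)\}.$$
Since $-\|C_\pi\|_{\rm HS}^2=\min_{A\in\mathcal A}\{\|A\|_{\rm HS}^2-2\langle A,C_\pi\rangle_{\rm HS}\}$, one obtains the formula of [21], extended to Hilbert spaces in [7]:
$$\mathrm{GW}_\epsilon(\mu,\nu)=M(\mu,\nu)+\inf_{A\in\mathcal A}\big\{8\|A\|_{\rm HS}^2+16\langle m_\mu,Am_\nu\rangle+\mathrm{OT}_A(\mu,\nu)\big\}.\tag{2}$$

**Entropic duality.** For bounded measurable $G$, the minimum below is attained at a unique coupling, and
$$\min_{\pi\in\Pi(\mu,\nu)}\{I(\pi)-\pi(G)\}=\sup_{f,\psi}\Big\{\mu(f)+\nu(\psi)-\log\iint e^{f(x)+\psi(y)+G(x,y)}d\mu\,d\nu\Big\},\tag{3}$$
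where $f,\psi$ are bounded and measurable (see [3]).

**The Gaussian formula.** Put $r(\rho)=-\frac12\log(1-\rho^2)$. The entropic transport cost between $\mathcal N(0,b)$ and itself, with cost $\frac12|x-y|^2$ and unit regularization, is [8, 12]
$$g(b)=\min_{0\le\rho<1}\{b(1-\rho)+r(\rho)\}=b+\frac{1-\sqrt{1+4b^2}}2+\frac12\log\frac{1+\sqrt{1+4b^2}}2 .$$
Our proofs use only the first expression.

**Notation.** We write $\mu(f)=\int f\,d\mu$. The operator, Hilbert–Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_{\rm tr}$. The letter $C$ without a subscript denotes absolute constants. We observe independent i.i.d. samples of size $n$ from $\mu$ and $\nu$, with empirical measures $\mu_n,\nu_n$. The minimax risk is
$$\mathcal R_n(\epsilon)=\inf_{\widehat T}\ \sup_{\mu\in\mathcal P(B),\,\nu\in\mathcal P(B')}\mathbb E\,|\widehat T-\mathrm{GW}_\epsilon(\mu,\nu)|,$$
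where $\widehat T$ ranges over all estimators.

## 3 Convergence and sample complexity of the entropic GW distance

In fixed dimension, $\mathrm{GW}_\epsilon-\mathrm{GW}_0=O(\epsilon\log\frac1\epsilon)$, with a dimension-dependent constant [21, Proposition 1]. Our first result gives the uniform behavior.

**Theorem 1 (Dimension-free approximation of the exact distance).** *For $0<\epsilon\le1$ and all $\mu\in\mathcal P(B)$, $\nu\in\mathcal P(B')$,*
$$0\le \mathrm{GW}_\epsilon(\mu,\nu)-\mathrm{GW}_0(\mu,\nu)\le4\sqrt{\epsilon/e}+\epsilon\log\frac{8e}{\sqrt\epsilon}.$$
*If $\mu=\nu$ is uniform on the unit sphere of $\mathbb R^k$ with $k=\lfloor4/\sqrt{e\epsilon}\rfloor$, the difference is at least $4\sqrt{\epsilon/e}-C\epsilon$.*

**The critical exponent.** Define
$$c(\alpha)=\sup_{0<a<\alpha}a\,g(16/a^2)\quad(0<\alpha\le\infty),\qquad c_*=8\Big(\max_{0\le\rho<1}(1-\rho)\,r(\rho)\Big)^{1/2}\approx2.573 .$$
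Lemma 1 below shows that there is $\alpha_*\approx2.98$ such that $c(\alpha)=\alpha\,g(16/\alpha^2)$ for $\alpha\le\alpha_*$, and $c(\alpha)=c_*$ for $\alpha\ge\alpha_*$.

**Theorem 2 (Upper bound for the plug-in estimator).** *For all $d\in\mathbb N\cup\{\infty\}$, $0<\epsilon\le1$, $n\ge2$, $\mu\in\mathcal P(B)$ and $\nu\in\mathcal P(B')$,*
$$\mathbb E\,|\mathrm{GW}_\epsilon(\mu_n,\nu_n)-\mathrm{GW}_\epsilon(\mu,\nu)|\le\frac{C}{\epsilon^{5/4}}\exp\Big(\frac{c(d\sqrt\epsilon)}{2\sqrt\epsilon}\Big)\frac{\log n}{\sqrt n}.$$

**Theorem 3 (Lower bound for all estimators).** *Let $0<\alpha<\infty$ and $0<t<c(\alpha)$. There are $c_0,\epsilon_0>0$, depending only on $\alpha$ and $t$, such that*
$$\mathcal R_n(\epsilon)\ge c_0\sqrt\epsilon\qquad\text{whenever }\ \epsilon<\epsilon_0,\quad d\ge\alpha/\sqrt\epsilon,\quad n\le e^{t/\sqrt\epsilon}.$$
*This remains true if it is known that $\mu=\nu$ and that this measure is supported on a Euclidean unit sphere.*

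Together, these results locate the threshold exactly.

**Theorem 4 (Sharp phase transition).** *Let $\epsilon\to0$ and $d\sqrt\epsilon\to\alpha\in(0,\infty]$, where $d=\infty$ is allowed. Suppose that $\sqrt\epsilon\log n\to t\in(0,\infty)$.*

1. *If $t<c(\alpha)$, then $\mathcal R_n(\epsilon)=\Theta(\sqrt\epsilon)$.*
2. *If $t>c(\alpha)$, then $\mathcal R_n(\epsilon)\le\exp\big(-\frac{t-c(\alpha)-o(1)}{2\sqrt\epsilon}\big)$.*

*The plug-in estimator attains both upper bounds. Consequently, if $\delta=o(\sqrt\epsilon)$ and $\log(1/\delta)=o(1/\sqrt\epsilon)$, then*
$$\min\{n:\mathcal R_n(\epsilon)\le\delta\}=\exp\Big(\frac{c(\alpha)+o(1)}{\sqrt\epsilon}\Big).$$

**Discussion of results.** The last statement covers every accuracy $\delta=\epsilon^q$ with $q>\frac12$. By Theorem 1, accuracy $o(\sqrt\epsilon)$ is the scale needed to resolve the effect of the regularization.

For small $\alpha$, we have $c(\alpha)=\alpha\log(4\sqrt e/\alpha)+O(\alpha^3)$, so the threshold grows exponentially with $d$. This growth ends at $d=\alpha_*/\sqrt\epsilon$. On the exponential scale, an infinite-dimensional space is no harder than a Euclidean space of that dimension.

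The exponent $\epsilon^{-1/2}$, as opposed to the $\epsilon^{-1}$ of [16], comes from the constraint $\|A\|_{\rm tr}\le1$ in (2). An alignment that uses many directions must be weak in most of them.

We do not claim that the factor $\epsilon^{-5/4}\log n$ is optimal. For fixed finite $d$ and fixed $\epsilon$, the logarithm is absent from the Euclidean bounds of [21, 6]. This factor does not affect Theorem 4.

## 4 The RKHS setting: costs of negative type

Let $k_{\mathcal X}$ be a continuous positive definite kernel on a Polish space $\mathcal X$, with $k_{\mathcal X}(x,x)\le1$. Its feature map $\Phi_{\mathcal X}$ takes values in the unit ball of a separable RKHS. It induces the cost
$$c_{\mathcal X}(x,x')=\|\Phi_{\mathcal X}(x)-\Phi_{\mathcal X}(x')\|^2=k_{\mathcal X}(x,x)+k_{\mathcal X}(x',x')-2k_{\mathcal X}(x,x').$$
Define $c_{\mathcal Y}$ on a second space $\mathcal Y$ in the same way.

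By Schoenberg's theorem, every metric of negative type with radius at most $1$ has this form. Examples include the unsquared Euclidean distance and the $\ell_1$, tree, spherical and hyperbolic distances. This class of GW problems is studied algorithmically in [7].

**Corollary 1 (Kernel-induced costs).** *Replace the squared distances in $D(\pi)$ by $c_{\mathcal X}$ and $c_{\mathcal Y}$. Then the upper bounds of Theorems 1 and 2 hold, with $c(d\sqrt\epsilon)$ replaced by $c_*$, for all Borel probability measures on $\mathcal X$ and $\mathcal Y$. The constant $c_*$ cannot be lowered uniformly over this class of costs.*

## 5 Proofs of main results

### 5.1 Bounds on entropic couplings

We begin with the scalar optimization behind $c(\alpha)$. Put
$$\varphi(s)=r\big((1-1/s)_+\big)=\begin{cases}0,&0\le s\le1,\\ \log s-\frac12\log(2s-1),&s\ge1,\end{cases}\qquad\kappa=\max_{s>0}\frac{\varphi(s)}s .$$
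Then $c_*=8\sqrt\kappa$ and $g(b)=\min_{s>0}\{b/s+\varphi(s)\}$.

**Lemma 1.** *The maximum defining $\kappa$ is attained at a unique point $s_*\approx4.18$. Let $\alpha_*=4/(s_*\sqrt\kappa)$. Then $c(\alpha)=\alpha g(16/\alpha^2)$ for $\alpha\le\alpha_*$, and $c(\alpha)=c_*$ for $\alpha\ge\alpha_*$. Moreover, if $(\beta_i)_{i=1}^d$ are nonnegative and $\sum_i\beta_i\le16/\epsilon$, there is $\theta>0$ such that*
$$\theta+\sum_i\varphi(\beta_i/\theta)\le c(d\sqrt\epsilon)/\sqrt\epsilon .\tag{4}$$

*Proof.* The function $\varphi$ is $C^1$ and nondecreasing. It is convex on $[0,s_0]$ and concave on $[s_0,\infty)$, where $s_0=1+1/\sqrt2$.

The tangent at $s$ has intercept $\iota(s)=\varphi(s)-s\varphi'(s)$. This vanishes on $[0,1]$, decreases strictly on $[1,s_0]$, and then increases strictly to infinity. It therefore has a unique zero $s_*>s_0$. Since $(\varphi(s)/s)'=-\iota(s)/s^2$, the point $s_*$ is the unique maximizer.

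For $s\ge s_*$, the tangent at $s$ lies above $\varphi$ on $[s_0,\infty)$ by concavity, and at $0$ because $\iota(s)\ge0$. By convexity it also lies above $\varphi$ on $[0,s_0]$.

The minimizer $s_b$ in the definition of $g(b)$ solves
$$b=s^2\varphi'(s)=\frac{s(s-1)}{2s-1}.$$
It increases with $b$, and it equals $s_*$ at $b_*=\kappa s_*^2=16/\alpha_*^2$. With $b=16/a^2$, the derivative of $a\,g(16/a^2)$ is $g(b)-2b/s_b=\iota(s_b)$. This is positive for $a<\alpha_*$ and negative for $a>\alpha_*$. The maximal value is $\alpha_*g(b_*)=2\alpha_*\kappa s_*=c_*$. This proves the formula for $c$.

For (4), put $L=16/\epsilon$. If $d\sqrt\epsilon\ge\alpha_*$, take $\theta=\sqrt{\kappa L}$ and use $\varphi(s)\le\kappa s$. The left side of (4) is then at most $2\sqrt{\kappa L}=c_*/\sqrt\epsilon$.

Otherwise $b=L/d^2>b_*$. Take $\theta=L/(ds_b)$ and bound $\varphi$ by its tangent at $s_b$. Since $\sum_i\beta_i/\theta\le ds_b$, the left side is at most $L/(ds_b)+d\varphi(s_b)=d\,g(b)=c(d\sqrt\epsilon)/\sqrt\epsilon$. ∎

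For the next three lemmas, fix $\rho_i\in[0,1)$, of which finitely many are nonzero. On $\ell_2$, or on a Euclidean space, define
$$K(z,z')=e^{-\|z-z'\|^2/2},\qquad h(z)=\exp\Big(-\frac12\sum_i(1-\rho_i)z_i^2\Big),\qquad H=\exp\sum_ir(\rho_i).$$
The number $H$ is the squared norm of $h$ in the RKHS of $K$. We need only the following consequence.

**Lemma 2.** *Every finite measure $\eta$ satisfies $\eta(h)^2\le H\iint K\,d\eta\,d\eta$.*

*Proof.* Let $\gamma$ be the centered Gaussian measure with independent coordinates of variances $\rho_i/(1-\rho_i)$. Then
$$\int K(z,z')\,d\gamma(z')=h(z)\prod_i(1-\rho_i)^{1/2},\qquad\iint K\,d\gamma\,d\gamma=\prod_i\Big(\frac{1-\rho_i}{1+\rho_i}\Big)^{1/2}.$$
Since $K$ is positive definite, $(\iint K\,d\eta\,d\gamma)^2\le\iint K\,d\eta\,d\eta\cdot\iint K\,d\gamma\,d\gamma$. Substituting gives the claim. ∎

The next proof uses the symmetric dual of self-transport, as in [4].

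**Lemma 3.** *For every bounded random vector $W$ in a Euclidean space, there is an exchangeable pair $(W,W')$ such that*
$$\tfrac12\mathbb E\|W-W'\|^2+I(W;W')\le\sum_i\big[(1-\rho_i)\mathbb EW_i^2+r(\rho_i)\big],$$
*where $I(W;W')$ is the mutual information.*

*Proof.* Let $P$ be the law of $W$, and apply (3) with $\mu=\nu=P$ and $e^G=K$. The minimizer is unique, hence exchangeable. The dual objective is concave and symmetric in $(f,\psi)$, so we may take $\psi=f$. By Lemma 2 and Jensen's inequality,
$$\log\iint e^{f(z)+f(z')}K\,dP\,dP\ge2\log P(he^f)-\log H\ge2P(f)+2P(\log h)-\log H .$$
Thus the dual value is at most $\log H-2P(\log h)$, as claimed. ∎

It is known from [16, 17] that the second moment of the density of an entropic coupling governs the estimation error, and [17] bounds this moment by a covering number. The following inequality replaces that bound and yields the sharp exponent. Its proof combines cyclical invariance [2] with Minty's midpoint coordinates [14].

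**Lemma 4 (RKHS embedding inequality).** *Let $\Phi,\Psi$ be bounded measurable maps into $\ell_2$. Let $\pi\in\Pi(\mu',\nu')$ have density*
$$p(x,y)=u(x)v(y)e^{\langle\Phi(x),\Psi(y)\rangle}$$
*with respect to $\mu'\otimes\nu'$, where $u,v$ are bounded and positive. Then*
$$\int p(x,y)\,h\Big(\frac{\Phi(x)+\Psi(y)}2\Big)^2d\pi(x,y)\le H .$$

*Proof.* For $\omega=(x,y)$, put $z=\frac12(\Phi(x)+\Psi(y))$. Use primes for a second point $\omega'$. Since $\langle a,b\rangle\le\|\frac12(a+b)\|^2$,
$$p(x,y')p(x',y)=p(\omega)p(\omega')e^{-\langle\Phi(x)-\Phi(x'),\Psi(y)-\Psi(y')\rangle}\ge p(\omega)p(\omega')K(z,z')^2 .$$
Hence the symmetric nonnegative kernel $T(\omega,\omega')=\sqrt{p(\omega)p(\omega')}\,K(z,z')$ satisfies
$$T(\omega,\omega')\le\tfrac12\big(p(x,y')+p(x',y)\big).$$
The marginal constraints give $\int T(\omega,\omega')\,d\pi(\omega')\le1$ for $\pi$-almost every $\omega$. Using $2F(\omega)F(\omega')\le F(\omega)^2+F(\omega')^2$, we obtain, for bounded $F$,
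$$\iint T(\omega,\omega')F(\omega)F(\omega')\,d\pi\,d\pi\le\int F^2d\pi .$$

Take $F=\sqrt p\,h(z)$ and put $S=\int F^2d\pi$, which is the integral to be bounded. Let $\eta$ be the image of the measure $p\,h(z)\,d\pi$ under $\omega\mapsto z$. Then $\eta(h)=S$, and the last display reads $\iint K\,d\eta\,d\eta\le S$. Lemma 2 gives $S^2\le HS$. ∎

**Corollary 2.** *Let $0<\epsilon\le1$, $A\in\mathcal A$, $\mu'\in\mathcal P(B)$ and $\nu'\in\mathcal P(B')$. If $\pi\in\Pi(\mu',\nu')$ has density $p=u(x)v(y)e^{G_A(x,y)}$ with $u,v$ bounded and positive, then*
$$\iint p^2\,d\mu'\,d\nu'\le Q:=\frac{8e}{\sqrt\epsilon}\exp\Big(\frac{c(d\sqrt\epsilon)}{\sqrt\epsilon}\Big).$$

*Proof.* Take a singular value decomposition $\frac{16}\epsilon A=\sum_{i\ge1}\beta_i\,e_i\otimes e_i'$. It has at most $d$ terms, and $\sum_i\beta_i\le16/\epsilon$. Then $G_A=\langle\Phi,\Psi\rangle$, where
$$\Phi_0=8\ell/\sqrt\epsilon,\qquad\Psi_0=8\ell'/\sqrt\epsilon,\qquad\Phi_i(x)=\sqrt{\beta_i}\langle x,e_i\rangle,\qquad\Psi_i(y)=\sqrt{\beta_i}\langle y,e_i'\rangle .$$
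The midpoint $z=\frac12(\Phi+\Psi)$ satisfies $z_0^2\le64/\epsilon$ and $\sum_{i\ge1}z_i^2/\beta_i\le1$.

With $\theta$ from Lemma 1, choose $\rho_0=1-\epsilon/64$ and $\rho_i=(1-\theta/\beta_i)_+$. Then
$$h(z)^2\ge e^{-1-\theta},\qquad H\le\frac8{\sqrt\epsilon}\exp\sum_i\varphi(\beta_i/\theta).$$
Since $\iint p^2d\mu'd\nu'=\int p\,d\pi$, the result follows from Lemma 4 and (4). ∎

### 5.2 Proof of Theorem 1

**Upper bound.** Fix $\pi\in\Pi(\mu,\nu)$ and let $(X,Y)\sim\pi$. We construct a coupling $\pi'$ with slightly larger distortion and small mutual information.

Take a singular value decomposition $C_\pi=\sum_{i\ge1}s_i\,e_i\otimes e_i'$. Put
$$X_i=\langle X-m_\mu,e_i\rangle,\quad Y_i=\langle Y-m_\nu,e_i'\rangle,\quad X_0=\ell(X),\quad Y_0=\ell'(Y),\quad Z_i=\tfrac12(X_i+Y_i).$$
For $i\ge1$, let $\lambda_i=\mathbb EZ_i^2$. Then $\lambda_i\ge\mathbb EX_iY_i=s_i$ and $\sum_i\lambda_i\le1$.

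Define $\rho_i\ge0$ by $1-\rho_i^2=\min\{1,\epsilon/(16\lambda_i^2)\}$ for $i\ge1$, and let $\rho_0=1-\epsilon/64$. Only finitely many $\rho_i$ are nonzero. Apply Lemma 3 to
$$W=\Big(\frac{8Z_0}{\sqrt\epsilon},\ \Big(4\sqrt{\rho_i\lambda_i/\epsilon}\;Z_i\Big)_{i\ge1,\ \rho_i>0}\Big).$$
Given the resulting pair $(W,W')$, draw $(X,Y)$ and $(X',Y')$ independently from the conditional laws of $\pi$ given these two values. The two pairs are exchangeable, and each has law $\pi$. Let $\pi'\in\Pi(\mu,\nu)$ be the law of $(X,Y')$. By data processing, $I(\pi')\le I(W;W')$.

Put $\delta_i=\frac12\mathbb E(Z_i-Z_i')^2$. By exchangeability, for all $i\ge0$,
$$\mathbb EX_iY_i-\mathbb EX_iY_i'=\tfrac12\mathbb E(X_i-X_i')(Y_i-Y_i')\le\delta_i .$$
For $i\ge1$, the number $t_i=\mathbb EX_iY_i'$ thus satisfies $t_i\ge s_i-\delta_i$. Since $t_i^2\ge2\rho_is_it_i-\rho_i^2s_i^2$ and $s_i\le\lambda_i$,
$$s_i^2-t_i^2\le(1-\rho_i)^2\lambda_i^2+2\rho_i\lambda_i\delta_i .$$
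We also have $\|C_{\pi'}\|_{\rm HS}^2\ge\sum_it_i^2$ and
$$64\delta_0+16\sum_{i\ge1}\rho_i\lambda_i\delta_i=\frac\epsilon2\mathbb E\|W-W'\|^2 .$$
Therefore (1) and Lemma 3 give
$$\begin{aligned}D(\pi')+\epsilon I(\pi')-D(\pi)&\le8\sum_{i\ge1}(1-\rho_i)^2\lambda_i^2+\epsilon\Big[\tfrac12\mathbb E\|W-W'\|^2+I(W;W')\Big]\\&\le\epsilon\log\frac{8e}{\sqrt\epsilon}+\sum_{i\ge1}\big[8(1-\rho_i^2)\lambda_i^2+\epsilon\,r(\rho_i)\big].\end{aligned}$$
With $u=4\lambda_i/\sqrt\epsilon$, the $i$th summand equals $\epsilon u^2/2$ if $u\le1$, and $\epsilon(\frac12+\log u)$ if $u>1$. Both expressions are at most $\epsilon u/\sqrt e$. The sum is thus at most $4\sqrt{\epsilon/e}$. Taking the infimum over $\pi$ proves the bound.

**Sharpness.** Let $\mu=\nu$ be uniform on the unit sphere of $\mathbb R^k$. Then $\mathrm{GW}_0=0$, and $D(\pi)=8(1/k-\|C_\pi\|_{\rm HS}^2)$ for every coupling $\pi$.

Let $R\ge0$ be independent of $(X,Y)\sim\pi$, with $R^2\sim\chi_k^2$. Then $RX$ is standard Gaussian, $I(RX;Y)\le I(\pi)$, and $(\mathbb ER)^2\ge k-1$. The Gaussian rate–distortion bound gives
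$$k\,e^{-2I(\pi)/k}\le\mathbb E\|RX-k(\mathbb ER)C_\pi Y\|^2=k-k(\mathbb ER)^2\|C_\pi\|_{\rm HS}^2 .$$
Consequently,
$$D(\pi)+\epsilon I(\pi)\ge\min_{u\in\mathbb R}\Big\{\frac8ke^{-2u/k}+\epsilon u\Big\}-\frac8{k(k-1)}=\frac{\epsilon k}2\Big(1+\log\frac{16}{\epsilon k^2}\Big)-\frac8{k(k-1)} .$$
For $k=\lfloor4/\sqrt{e\epsilon}\rfloor$, the logarithm is at least $1$. The right side is then at least $4\sqrt{\epsilon/e}-C\epsilon$. ∎

### 5.3 Proof of Theorem 2

The optimal operator in (2) depends on the data, so we need a bound that is uniform over $\mathcal A$. Consider the class of potentials
$$\mathcal F=\Big\{x\mapsto\log\int e^{G_A(x,y)}d\eta(y):\ A\in\mathcal A,\ \eta\in\mathcal P(B')\Big\}.$$
Put $\Lambda=100/\epsilon$. We have $G_A(x,y)=\langle\xi(x),w_A(y)\rangle$ in $\mathcal H\oplus\mathbb R$, where
$$\xi(x)=\frac{(x,\ell(x))}{\sqrt2},\qquad w_A(y)=\frac{\sqrt2}\epsilon\big(16Ay,\ 64\ell'(y)\big).$$
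Here $\|\xi\|\le1$ and $\|w_A\|\le\Lambda$, so $|f|\le\Lambda$ for all $f\in\mathcal F$. The class is equi-Lipschitz on a separable space, so the suprema below are measurable.

For $T\subset\mathbb R^n$, let $\mathcal G(T)=\mathbb E\sup_{t\in T}\langle\gamma,t\rangle$, where $\gamma$ is standard Gaussian. We use two standard facts.

- **Contraction** (Sudakov–Fernique). An $L$-Lipschitz map increases $\mathcal G$ by a factor of at most $L$.
- **Unions** (Gaussian concentration). If $T_1,\dots,T_k$ lie in the centered Euclidean ball of radius $R$, then $\mathcal G(\bigcup_jT_j)\le\max_j\mathcal G(T_j)+R\sqrt{2\log k}$.

**Proposition 1.** *Fix $x_1,\dots,x_n\in B$, with $n\ge2$, and identify $f\in\mathcal F$ with the vector $(f(x_i))_{i\le n}$. Then*
$$\mathcal G(\mathcal F)\le C\Lambda^2\sqrt{nQ}\,\log n .$$

*Proof.* Write $\xi_i=\xi(x_i)$.

*Step 1: a net for linear functions.* There is a set $\mathcal W\subset\{\|w\|\le\Lambda\}$, with $\log|\mathcal W|\le C\Lambda^2\log n$, such that every $w$ with $\|w\|\le\Lambda$ has some $w^\circ\in\mathcal W$ satisfying
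$$\max_i|\langle\xi_i,w-w^\circ\rangle|\le1 .$$
This is the perceptron argument of [20]. Start from $v=0$. While $|\langle\xi_i,w-v\rangle|>\frac12$ for some $i$, add $\pm\xi_i/2$ to $v$, with the sign of that inner product. Each step lowers $\|w-v\|^2$ by at least $\frac14$. There are thus at most $(2n+1)^{4\Lambda^2}$ possible outputs, and we keep one $w$ for each output.

*Step 2: a sampling density.* Fix $f\in\mathcal F$, given by $A$ and $\eta$. The functions
$$p_i(y)=e^{G_A(x_i,y)-f(x_i)}$$
are probability densities with respect to $\eta$, with values in $[e^{-2\Lambda},e^{2\Lambda}]$. For a probability vector $t$, put $q_t=\sum_it_ip_i$.

The measure $\sum_it_i\,\delta_{x_i}\otimes(p_i\eta)$ has marginals $\sum_it_i\delta_{x_i}$ and $q_t\eta$. Its density with respect to their product is $e^{G_A(x,y)-f(x)}/q_t(y)$. Corollary 2 gives
$$\sum_it_i\int\frac{p_i^2}{q_t}\,d\eta\le Q .$$
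The function $(t,t')\mapsto\sum_it_i\int p_i^2/q_{t'}\,d\eta$ is continuous, linear in $t$, and convex in $t'$. By the minimax theorem, some $q=q_{t'}$ satisfies
$$\int\frac{p_i^2}{q}\,d\eta\le Q\qquad\text{for every }i .\tag{5}$$

*Step 3: a coarse net for $\mathcal F$.* We use Maurey's sampling method. Draw $y_1,\dots,y_N$ independently from $q\eta$, with $N=\lceil16Q\rceil$. By (5) and Chebyshev's inequality, for each $i$ the average $N^{-1}\sum_jp_i(y_j)/q(y_j)$ lies in $[\frac12,\frac32]$ with probability at least $\frac34$. On that event,
$$\log\Big(\frac1N\sum_{j=1}^N\exp\big(\langle\xi_i,w_A(y_j)\rangle-\log q(y_j)\big)\Big)$$
is within $\log2$ of $f(x_i)$. Replace each $w_A(y_j)$ by its approximant in $\mathcal W$, and each $\log q(y_j)\in[-2\Lambda,2\Lambda]$ by the nearest integer. The error remains below $3$.

Now take the coordinatewise median of $2\lceil4\log n\rceil+1$ independent copies. By Hoeffding's inequality, each coordinate has error above $3$ with probability less than $1/n$. Some realization $f^\circ\in\mathbb R^n$ therefore satisfies $\|f-f^\circ\|_\infty\le3$.

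All vectors obtainable in this way belong to a set $\mathcal N$ that does not depend on $f$, with
$$\log|\mathcal N|\le CN\log n\,\big(\log|\mathcal W|+\log(4\Lambda+3)\big)\le CQ\Lambda^2\log^2n .$$

*Step 4: one cell of the net.* Fix $f^\circ\in\mathcal N$ and let $\mathcal F^\circ=\{f\in\mathcal F:\|f-f^\circ\|_\infty\le3\}$, assumed nonempty. Define $V(w)\in\mathbb R^n$ by $V(w)_i=e^{\langle\xi_i,w\rangle-f_i^\circ}$. For $f\in\mathcal F^\circ$,
$$e^{f-f^\circ}=\int V(w_A(y))\,d\eta(y).$$
By Cauchy–Schwarz and (5),
$$\int\|V(w_A(y))\|\,d\eta\le e^3\int\Big(\sum_ip_i^2\Big)^{1/2}d\eta\le e^3\Big(\sum_i\int\frac{p_i^2}q\,d\eta\Big)^{1/2}\le e^3\sqrt{nQ}.$$
The logarithm is $e^3$-Lipschitz on $[e^{-3},\infty)$. Translation invariance of $\mathcal G$ and contraction now give
$$\mathcal G(\mathcal F^\circ)\le e^6\sqrt{nQ}\;\mathbb EZ,\qquad Z=\sup_{\|w\|\le\Lambda}\frac{\langle\gamma,V(w)\rangle_+}{\|V(w)\|}.$$

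To bound $\mathbb EZ$, take $w^\circ\in\mathcal W$, put $u=V(w^\circ)/\|V(w^\circ)\|$, and let
$$T_{w^\circ}=\Big\{\big(u_ie^{\langle\xi_i,v\rangle}\big)_{i\le n}:\ \|v\|\le2\Lambda,\ \max_i|\langle\xi_i,v\rangle|\le1\Big\}.$$
This set lies in the ball of radius $e$. By contraction,
$$\mathcal G(T_{w^\circ})\le2e\Lambda\,\mathbb E\Big\|\sum_i\gamma_iu_i\xi_i\Big\|\le2e\Lambda .$$
If $w^\circ$ approximates $w$, then $V(w)/\|V(w^\circ)\|\in T_{w^\circ}$ and $\|V(w)\|\ge e^{-1}\|V(w^\circ)\|$. Thus
$$\mathbb EZ\le e\,\mathcal G\Big(\{0\}\cup\bigcup_{w^\circ\in\mathcal W}T_{w^\circ}\Big)\le C\Lambda\sqrt{\log n}.$$

*Step 5: the union of the cells.* The sets $\mathcal F^\circ$ cover $\mathcal F$ and lie in the ball of radius $\Lambda\sqrt n$. Hence
$$\mathcal G(\mathcal F)\le C\Lambda\sqrt{nQ\log n}+\Lambda\sqrt{2n\log|\mathcal N|}\le C\Lambda^2\sqrt{nQ}\log n .\qquad∎$$

**Proof of Theorem 2.** Apply (2) to $(\mu,\nu)$ and to $(\mu_n,\nu_n)$. The term $M$ consists of double integrals of bounded functions, so $\mathbb E|M(\mu_n,\nu_n)-M(\mu,\nu)|\le C/\sqrt n$.

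In the remaining terms of the empirical formula, replace the empirical means by $m_\mu,m_\nu$. Uniformly in $A,x,y$, this changes $\epsilon G_A(x,y)$ and the mean term by at most $C(\|m_{\mu_n}-m_\mu\|+\|m_{\nu_n}-m_\nu\|)$. This quantity has expectation at most $C/\sqrt n$. With $G_A$ now defined by the population means, it remains to bound
$$\mathbb E\sup_{A\in\mathcal A}|\mathrm{OT}_A(\mu_n,\nu_n)-\mathrm{OT}_A(\mu,\nu)| .$$

Maximizing over $f$ in (3) gives
$$\mathrm{OT}_A(\mu',\nu')=\epsilon\sup_{\psi:\ \nu'(e^\psi)=1}\Big\{\nu'(\psi)-\int\log\Big(\int e^{G_A(x,y)+\psi(y)}d\nu'(y)\Big)d\mu'(x)\Big\}.$$
The logarithm on the right belongs to $\mathcal F$. Therefore
$$\sup_A|\mathrm{OT}_A(\mu_n,\nu_n)-\mathrm{OT}_A(\mu,\nu_n)|\le\epsilon\sup_{f\in\mathcal F}|\mu_n(f)-\mu(f)| .$$
By symmetrization, the comparison of Rademacher and Gaussian averages, and Proposition 1, the right side has expectation at most
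$$\frac{C\epsilon}n\big(\Lambda^2\sqrt{nQ}\log n+\Lambda\sqrt n\big)\le\frac{C\sqrt Q\,\log n}{\epsilon\sqrt n}.$$
Exchanging the two spaces gives the same bound for $\mathbb E\sup_A|\mathrm{OT}_A(\mu,\nu_n)-\mathrm{OT}_A(\mu,\nu)|$. Substituting the value of $Q$ completes the proof. ∎

### 5.4 Proof of Theorem 3

The hard measures have two parts. A large part, carried by few points, fixes the alignment. A small part, carried by exponentially many points, contributes an entropy that cannot be estimated.

The first lemma shows that, on a small event, the nonconvex distortion dominates a quadratic transport cost with almost the full coefficient from (2).

**Lemma 5.** *Let $\mu$ be a probability measure on the unit sphere of $\mathbb R^k$, and let $\Sigma=\int xx^{\top}d\mu$. Suppose that*
$$\|k\Sigma-\mathrm{Id}\|\le\zeta\le1,\qquad\sup_{\|v\|=1}\int\langle v,x\rangle^4d\mu\le4/k^2 .$$
*For every $\pi\in\Pi(\mu,\mu)$ there is an orthogonal matrix $U$ such that, for $(X,Y)\sim\pi$ and every event $E$,*
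$$D(\pi)\ge\frac8k\big(1-2\sqrt{\pi(E)}\big)\,\mathbb E\big[\|X-UY\|^2\mathbf 1_E\big]-\frac{32\zeta}k .$$

*Proof.* On the sphere, $D(\pi)=8(\|\Sigma\|_{\rm HS}^2-\|\mathbb EXY^\top\|_{\rm HS}^2)$. By polar decomposition, choose $U$ so that $S=k\,\mathbb EX(UY)^\top$ is symmetric positive semidefinite. Put
$$\Delta=\frac k2\,\mathbb E\big[(X-UY)(X-UY)^\top\mathbf 1_E\big].$$
Dropping the indicator gives $\Delta\preceq\frac k2(\Sigma+U\Sigma U^\top)-S$. Hence $0\preceq S\preceq(1+\zeta)\mathrm{Id}-\Delta$. By monotonicity of eigenvalues,
$$\operatorname{tr}S^2\le\operatorname{tr}\big((1+\zeta)\mathrm{Id}-\Delta\big)^2\le k(1+\zeta)^2-(2-\|\Delta\|)\operatorname{tr}\Delta .$$
Since $k^2\|\Sigma\|_{\rm HS}^2\ge k(1-\zeta)^2$, we obtain
$$D(\pi)\ge\frac8{k^2}\big[(2-\|\Delta\|)\operatorname{tr}\Delta-4\zeta k\big].$$
For a unit vector $v$, Cauchy–Schwarz and the fourth moment bound give
$$v^\top\Delta v\le k\,\mathbb E\big[(\langle v,X\rangle^2+\langle v,UY\rangle^2)\mathbf 1_E\big]\le4\sqrt{\pi(E)}.$$
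Finally, $\operatorname{tr}\Delta=\frac k2\mathbb E[\|X-UY\|^2\mathbf 1_E]$. ∎

**Proof of Theorem 3.** All asymptotics refer to $\epsilon\to0$, with $\alpha$ and $t$ fixed. The minimax risk is nonincreasing in $n$, so we take $n=\lfloor e^{t/\sqrt\epsilon}\rfloor$.

*Step 1: parameters.* By the definition of $c(\alpha)$ and the continuity of $g$, we can fix $0<a<\alpha$, $p\in(0,\frac1{16})$ and $t_1,t_2$ such that
$$t<t_1<t_2<a\,g(L_p/a^2),\qquad L_p=16(1-4\sqrt p).$$
Put
$$k=\lfloor a/\sqrt\epsilon\rfloor,\qquad\beta=\frac{L_p}{k\epsilon},\qquad N_1=e^{t_1/\sqrt\epsilon},\qquad N_2=e^{t_2/\sqrt\epsilon}.$$
Since $k\le d$, we may embed $\mathbb R^k$ in both Hilbert spaces. Let $\sigma$ be the uniform probability measure on its unit sphere $\mathbb S$. For a finite measure $\eta$ on $\mathbb S$, write
$$\|\eta\|_\beta^2=\iint e^{-\beta\|x-y\|^2/2}\,d\eta\,d\eta .$$
This is a rotation-invariant Hilbert norm.

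Under $\sigma\otimes\sigma$, the variable $\langle x,y\rangle$ has density at most $\sqrt k\,(1-u^2)^{(k-3)/2}$ on $(-1,1)$. Also $\beta(1-u)+(k-3)r(u)\ge(k-3)g(\beta/k)$ on this interval. Since $\beta/k\to L_p/a^2$, for small $\epsilon$ we have
$$\|\sigma\|_\beta^2\le2\sqrt k\,e^{-(k-3)g(\beta/k)}\le1/N_2 .\tag{6}$$

*Step 2: two priors.* We use moment matching for Poisson mixtures, as in the lower bounds for entropy estimation [18, 19]. Fix an integer $J\ge2$ with $(J+1)(t_1-t)>t_1$. For $i\in\{0,1\}$, define probability weights on $\{0,\dots,J\}$ by
$$w_i(j)=2^{1-J}\binom Jj\,\mathbf 1\{j\equiv i\ \mathrm{mod}\ 2\}.$$
Thus $w_0(0)=\tau:=2^{1-J}$ and $w_1(0)=0$.

By Carathéodory's theorem, there is a probability measure $\sigma_0$ on $\mathbb S$, with $O(k^4)$ atoms, whose moments up to degree four equal those of $\sigma$.

Under prior $i$, let $P_1,\dots,P_J$ be independent Poisson processes on $\mathbb S$, where $P_j$ has intensity $(N_1w_i(j)/j)\,\sigma$. Set
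$$\eta=\frac1{N_1}\sum_{j=1}^JjP_j,\qquad\tilde\mu=(1-p)\sigma_0+p\,\eta+p\,w_i(0)\,\sigma,\qquad\mu=\nu=\frac{\tilde\mu}{\tilde\mu(\mathbb S)} .$$
Let $S_0$ and $S_1$ be the sets of atoms of $\sigma_0$ and $\eta$. They are almost surely disjoint. Let $S_2=\mathbb S\setminus(S_0\cup S_1)$.

We have $\mathbb E\eta=(1-w_i(0))\sigma$, and $\operatorname{Var}\eta(F)\le J/N_1$ whenever $|F|\le1$. Apply Chebyshev's inequality to the $O(k^4)$ monomials of degree at most four, including the constant. With probability $1-o(1)$, all these moments of $\tilde\mu$ are within $N_1^{-1/3}$ of those of $\sigma$. Moreover, $|S_1|$ is Poisson with mean at most $N_1$, and
$$\mathbb E\|\eta\|_\beta^2\le\|\sigma\|_\beta^2+J/N_1\le(J+1)/N_1 .$$
Recall that $\int\langle v,x\rangle^4d\sigma=3/(k(k+2))$ for unit $v$, and that $N_1$ is exponential in $k$. Under either prior, the following therefore hold with probability $1-o(1)$:

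- $\mu$ satisfies the hypotheses of Lemma 5 with $\zeta=o(1)$;
- $\mu(S_1)=p(1-w_i(0))+o(1)$ and $\mu(S_2)=p\,w_i(0)+o(1)$;
- $|S_1|\le2N_1$ and $\|\eta\|_\beta^2\le k/N_1$.

Steps 3 and 4 take place on this event.

*Step 3: the value under prior 1.* Here $\mu$ is discrete. The diagonal coupling has zero distortion, and its mutual information is the Shannon entropy of $\mu$. Hence
$$\mathrm{GW}_\epsilon(\mu,\mu)\le\epsilon\big[\log2+\log|S_0|+\mu(S_1)\log(2N_1)\big]=(p\,t_1+o(1))\sqrt\epsilon .\tag{7}$$

*Step 4: the value under prior 0.* Let $\pi\in\Pi(\mu,\mu)$ be arbitrary, and let $E$ be the complement of $S_0\times S_0$. For small $\epsilon$ we have $\pi(E)\le4p$. Lemma 5 provides $U$ such that
$$D(\pi)\ge\epsilon\int_E\frac\beta2\|x-Uy\|^2d\pi-o(\sqrt\epsilon).$$
Let $\psi=0$ on $S_0$, and $\psi=\frac12\log N_j$ on $S_j$ for $j=1,2$. Put
$$F(x,y)=\psi(x)+\psi(y)-\frac\beta2\|x-Uy\|^2\mathbf 1_E(x,y).$$
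The function $F$ vanishes outside $E$. By Cauchy–Schwarz and rotation invariance,
$$\iint e^F\,d\mu\,d\mu\le1+\|e^\psi\mu\|_\beta^2 .$$
Since $\tilde\mu(\mathbb S)\ge\frac12$, the triangle inequality and (6) give
$$\|e^\psi\mu\|_\beta\le2\big(\|\sigma_0\|_\beta+\sqrt{N_1}\|\eta\|_\beta+\sqrt{N_2}\|\sigma\|_\beta\big)\le2(2+\sqrt k).$$
The Donsker–Varadhan inequality now yields $I(\pi)\ge\pi(F)-O(\log k)$. When we add $\epsilon I(\pi)$ to $D(\pi)$, the quadratic terms cancel. All error terms are uniform in $\pi$, so
$$\mathrm{GW}_\epsilon(\mu,\mu)\ge2\epsilon\mu(\psi)-o(\sqrt\epsilon)=\big(p\,t_1+p\tau(t_2-t_1)-o(1)\big)\sqrt\epsilon .\tag{8}$$

*Step 5: the priors cannot be distinguished.* The data are $2n$ independent draws from $\mu$. Consider instead a Poisson process with intensity $4n\tilde\mu$, conditionally on $\tilde\mu$. With probability $1-o(1)$ it has at least $2n$ points, counted with multiplicity. Selecting $2n$ of them in random order then simulates the data. It suffices to compare the laws of this process under the two priors.

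The points produced by $\sigma_0$ are independent of the others and have the same law under both priors. Put $s=4np/N_1$. Each point of $P_j$ is observed $\mathrm{Poi}(sj)$ times. The diffuse part produces simple points with intensity $N_1s\,w_i(0)\sigma$.

By the marking theorem, the locations outside $S_0$ observed exactly $l$ times, for $l\ge1$, form independent Poisson processes with intensities $b_i(l)\sigma$, where
$$b_i(l)=\frac{N_1s}l\sum_{j=0}^Jw_i(j)\,\mathrm{Poi}(sj)\{l-1\}.$$
The term $j=0$ accounts for the diffuse part. By the binomial theorem for convolutions,
$$\sum_j\big(w_0(j)-w_1(j)\big)\mathrm{Poi}(sj)=2^{1-J}\big(\delta_0-\mathrm{Poi}(s)\big)^{*J}.$$
Also $\|\delta_0-\mathrm{Poi}(s)\|_{\ell_1}\le2s$. Coupling the two families of Poisson processes through their common intensity bounds their total variation distance by
$$\sum_{l\ge1}|b_0(l)-b_1(l)|\le2N_1s^{J+1}.$$
This is $o(1)$ by the choice of $J$.

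*Step 6: conclusion.* Given an estimator, test between the priors by comparing it with $(p\,t_1+\frac12p\tau(t_2-t_1))\sqrt\epsilon$. By Step 5, this test errs with probability at least $\frac12-o(1)$ under one of the priors. By (7) and (8), the expected estimation error under that prior is at least $(\frac14p\tau(t_2-t_1)-o(1))\sqrt\epsilon$. The theorem follows with $c_0=p\tau(t_2-t_1)/5$. ∎

### 5.5 Proofs of Theorem 4 and Corollary 1

**Proof of Theorem 4.** By Lemma 1, the function $c$ is continuous on $(0,\infty]$. Part 2 therefore follows from Theorem 2.

For the lower bound in part 1, choose a finite $\alpha'<\alpha$ and $t'>t$ with $t'<c(\alpha')$, and apply Theorem 3.

For the upper bound in part 1, fix $L\ge1$ with $c_*/\sqrt L<t$. For every pair of measures, empirical or not, Theorem 1 gives
$$0\le\mathrm{GW}_{L\epsilon}-\mathrm{GW}_\epsilon\le\mathrm{GW}_{L\epsilon}-\mathrm{GW}_0=O(\sqrt\epsilon).$$
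By Theorem 2, the plug-in error at regularization $L\epsilon$ is exponentially small. The plug-in error at regularization $\epsilon$ is thus $O(\sqrt\epsilon)$.

The final statement follows by applying parts 1 and 2 with $t$ arbitrarily close to $c(\alpha)$, since $\mathcal R_n(\epsilon)$ is nonincreasing in $n$. ∎

**Proof of Corollary 1.** Pushing a coupling forward by $(\Phi_{\mathcal X},\Phi_{\mathcal Y})$ preserves $D$ and does not increase $I$. Conversely, a coupling of the feature vectors can be lifted by drawing $x$ and $y$ independently from the conditional laws of $\mu$ and $\nu$ given their features. This also preserves $D$ and does not increase $I$.

Thus, for every $\epsilon\ge0$, the GW value equals that of the image measures on the two RKHS unit balls. The same holds for the empirical measures, so Theorems 1 and 2 apply. Optimality of $c_*$ follows from Theorem 3, using the linear kernel on the unit ball of $\ell_2$. ∎
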